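# Byzantine-Resilient Zero-Order Optimization without Gradient Similarity: Optimal Error and Its Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-order federated methods only evaluate losses, yet their Byzantine guarantees assume that honest clients have similar gradients. We determine what is achievable for convex losses when only the loss values are similar. Suppose that $b<n/2$ of $n$ clients are Byzantine and that the honest losses are within $V$ of their average. We introduce Audit-0, which reaches the optimal excess loss $O(Vb/n)$ from polynomially many loss evaluations, however much the gradients differ. If the spread of the losses is bounded only in the $q$-th moment, $q\ge2$, then for $b\le n/4$ and high dimension the optimal error with $C$ bits of communication is

$$\Theta\Big(\frac bn\,V\Big(\frac ns\Big)^{1/q}\Big),\qquad s=\min\Big\{b,\frac{\log C}{\log(n/b)}\Big\},$$

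once $C$ exceeds a fixed polynomial in the problem size. The lower bound holds for all protocols, even with unlimited local computation.

## 1 Introduction

In federated learning (FL), a federator trains a model on data that stays with the clients. Two questions recur: how much must be communicated, and how much harm can dishonest clients do?

**Byzantine adversaries.** The usual defense collects updates at a common model and combines them by a robust rule (Blanchard et al., 2017; Yin et al., 2018). The combined update is then treated as an inexact gradient.

**Data heterogeneity.** The error of this approach is governed by a bound $\zeta$ on the differences between honest gradients. A gradient error of order $\sqrt{b/n}\,\zeta$ is achievable, and unavoidable under a mean-square bound (Karimireddy et al., 2022; Allouah et al., 2023). Recent refinements retain assumptions of this type (Gaucher et al., 2026; Ruan et al., 2026). On a domain of diameter $D$, the resulting excess loss for convex problems is of order $\sqrt{b/n}\,\zeta D$.

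Gradient similarity can fail for nearly identical clients. The losses $G|w|$ and $G|w-\alpha|$ differ by at most $G\alpha$, but their gradients differ by $2G$ however small $\alpha>0$ is. Learning theory therefore measures heterogeneity by the discrepancy between *losses* (Mansour et al., 2009). This is the weaker requirement, since integrating along segments gives $V\le\zeta D$ after each loss is shifted by a constant.

**Zero-order optimization.** CyBeR-0 (Egger et al., 2025) lets clients evaluate losses along shared directions and aggregates the resulting scalars robustly. Its clients never form a gradient, but its analysis still bounds the divergence of their gradients. This raises the question of whether similar losses suffice.

Existing tools leave a gap. Konstantinov et al. (2020) filter untrusted datasets by their pairwise discrepancies. Their learner holds all the data and must maximize differences of losses, which is not a convex problem. Comparing all candidate honest sets, as in Liu et al. (2021), takes exponential effort. One can also aggregate loss values by a trimmed mean and minimize the resulting approximately convex function. That multiplies the error by the dimension $d$ (Belloni et al., 2015), and such a loss is inherent for general approximately convex functions (Risteski & Li, 2016).

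**Our contribution.** We answer the question for convex losses. To our knowledge, these are the first matching bounds on error and communication under loss heterogeneity.

- **Optimal error without gradient similarity.** Audit-0 attains excess loss $O(Vb/n)$ for every honest majority, with no dimension factor. Honest clients need only agree on models that are good for one of them (Theorem 4.3). Aggregating the information available at a single model cannot provide the accuracy that this requires (Proposition 2.4).
- **Group audits.** Under a $q$-th moment bound, auditing groups of $s$ clients gives error $O(\frac bnV(n/s)^{1/q})$ at a cost of $(n/b)^{O(s)}$ times a polynomial (Theorem 4.5).
- **A matching lower bound.** No protocol improves on this trade-off, whatever its use of local epochs (Theorem 4.6). With a quarter of the clients Byzantine and only the variance of the losses bounded, the error is $\Theta(V\sqrt{n/\log C})$ until $C$ becomes exponential in $n$.

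## 2 System Model and Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The slope of an affine function is the norm of its gradient. For functions $f_i$ and a set $S$, $f_S$ is the average of $f_i$ over $i\in S$.

**Learning objective.** Models lie in a public compact convex set $\mathcal W\subset\mathbb R^d$ of diameter at most $D$. Each honest client $i$ can evaluate its loss $F_i:\mathbb R^d\to\mathbb R$ exactly. This loss is convex and $G$-Lipschitz, with $|F_i|\le GD$ on $\mathcal W$. With $\mathcal H$ the honest set, let $F=F_{\mathcal H}$ and $F^\star=\min_{\mathcal W}F$. The *error* of $w\in\mathcal W$ is $F(w)-F^\star$. For a tolerance $0<\epsilon\le GD$, let $\Lambda=\log(2ndGD/\epsilon)$.

**Adversarial model.** A fixed unknown set of $b$ clients is Byzantine, where $1\le b<n/2$. They collude, know all losses and send arbitrary messages. We put $h=|\mathcal H|=n-b$. The federator is honest and has no data.

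**Communication.** A protocol has *budget* $C$ if it never exchanges more than $C$ bits, a broadcast being counted once. Shared randomness and local computation are free. Our algorithms fix the format of each message, and replace a malformed message by zero.

**Zero-order reports.** Clients describe their losses by affine lower bounds.

**Definition 2.1 (Report).** Let $f$ be convex and $G$-Lipschitz. A *$\gamma$-report* for $f$ at $w\in\mathcal W$ is an affine function $\ell$ of slope at most $2G$ such that $\ell\le f$ on $\mathcal W$ and $\ell(w)\ge f(w)-\gamma$.

The next lemma uses the random finite differences of Lee et al. (2018).

**Lemma 2.2.** *For $0<\gamma\le GD$, a $\gamma$-report can be computed from $d+1$ evaluations of $f$, with arbitrarily small failure probability. If $|f|=O(GD)$ on $\mathcal W$, it can be encoded in $O(d\log(2dGD/\gamma))$ bits.*

The failure probability affects only the finite-difference step. Our upper bounds hold on the event that all honest reports are valid, whose probability can thus be made as close to one as desired.

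**Minimization from inexact reports.** We use classical methods in a form that requires no consistency between different answers. The error model is that of Devolder et al. (2014).

**Lemma 2.3.** *There is a deterministic procedure* Minimize *that proposes $w_1,\dots,w_T\in\mathcal W$, receives after each $w_t$ an affine function $L_t$ of slope at most $4G$, and returns the $w_t$ with the smallest $L_t(w_t)$. If a function $f$ and a point $u\in\mathcal W$ satisfy*

$$L_t(w_t)\ge f(w_t)-\alpha_1,\qquad L_t(u)\le f(u)+\alpha_2\qquad\text{for all }t,$$

*then the returned point $\hat w$ satisfies $f(\hat w)\le f(u)+\alpha_1+\alpha_2+\gamma$. One may take either $T=O(d\log(2GD/\gamma))$ or $T=\lceil(4GD/\gamma)^2\rceil$.*

In particular, when given $\gamma$-reports for $f$, Minimize finds its minimum to within $2\gamma$.

**Robust aggregation.** It is natural to obtain $L_t$ by aggregating the reports at $w_t$. This fails even for almost identical losses.

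**Proposition 2.4.** *Let $n\ge3$, $b=1$, $d\ge n$, and let $\mathcal W$ be the unit ball. Fix any rule that maps the $n$ reported values and gradients at the origin to a vector $g$. For every $V>0$ there are $1$-Lipschitz convex honest losses with $|F_i-F|\le V$, a Byzantine report, and a point $w\in\mathcal W$ such that*

$$\langle g,w\rangle\ge0\qquad\text{but}\qquad F(w)\le F(0)-1/n .$$

Thus no affine function with gradient $g$ has $\alpha_1+\alpha_2<1/n$ for all comparators, no matter how small $V$ is. The honest losses in the proof are linear near the origin, so small finite differences reveal nothing more.

## 3 Overview of Audit-0

### 3.1 Description of Audit-0

A report makes a claim about every model, namely that its sender's loss is at least $\ell_i$ there. Other clients can test this claim on the models that they themselves find good.

> **Algorithm 1: Audit-0.** Parameters: $r$, $\Gamma\ge0$, $\gamma$.
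>
> Run Minimize. In global epoch $t$, compute $L_t$ as follows.
>
> 1. Each client $i$ sends a $\gamma$-report $\ell_i$ at $w_t$. The federator broadcasts the reports.
> 2. For each $i$, client $j$ runs Minimize locally on $\phi_{ij}=\max\{F_j-r,\ \Gamma-\ell_i\}$. It *approves* $\ell_i$ if $\phi_{ij}\ge0$ at the returned point, and sends its $n$ decisions to the federator.
> 3. The federator broadcasts the set $A$ of clients $i$ that have $\ell_i(w_t)\ge-\gamma$ and more than $b$ approvals.
> 4. Set $L_t=\frac1h\sum_{i\in A}\ell_i$.

### 3.2 Group audits

Under a moment bound, one honest client may deviate strongly at some model, so groups must audit groups. Let $b\le n/4$ and fix an integer $1\le s\le b$. Split the clients into $\lceil b/s\rceil$ blocks whose sizes differ by at most one. A *group* is a nonempty set of at most $s$ clients within one block.

For $y\in\mathcal W$, let $m(y)$ be the median of the values that the $n$ clients' reports at $y$ take at $y$. All reports are broadcast, so every party can compute the proposed points.

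> **Algorithm 2: Audit-0 with group audits.** Parameters: $s$, $\bar\rho$, $\gamma$.
>
> Run Minimize. In global epoch $t$, compute $L_t$ as follows.
>
> 1. Collect $\gamma$-reports $\ell_i$ at $w_t$.
> 2. For every group $S$ and every group $U$ of size $s$, run Minimize on $F_U-\ell_S$, using reports from the members of $U$. Call the result $y_{S,U}$, and obtain $m(y_{S,U})$.
> 3. *Flag* $S$ if $\sum_{i\in S}(\ell_i(w_t)-m(w_t))<-2s\bar\rho$, or if $\sum_{i\in S}(\ell_i(y_{S,U})-m(y_{S,U}))>2s\bar\rho$ for some $U$.
> 4. Let $A$ be a largest set of clients containing no flagged group, and set $L_t=\ell_A$.

### 3.3 Innovations in Audit-0

- **Audits are convex problems.** Comparing two losses means maximizing a difference of convex functions. Comparing a *report* with a loss means minimizing a convex function. Only reports enter the update, so the second comparison suffices. Zeno (Xie et al., 2019) and Holdout SGD (Azulay et al., 2020) also validate updates by loss evaluations, but at the proposed model only.
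- **Local epochs verify.** In Algorithm 1 the search is entirely local and its outcome is one bit. The number of global epochs has the same order as without an adversary.
- **Few groups suffice.** Every set of $b$ clients splits into at most $3b/s$ groups. Hence Algorithm 2 needs only about $(n/b)^{O(s)}$ subsets per block, rather than all subsets of size $s$.

## 4 Convergence Analysis

**Challenges and novelty.** The upper bounds must control a false report at the unknown optimum, where nobody has evaluated it. The lower bound must hide the optimum among exponentially many candidates. At the same time, the honest losses must stay convex and close at *every* model, including mixtures of candidates. We consider two assumptions.

**Assumption 4.1 (Loss heterogeneity).** For some $q\in[2,\infty]$ and all $w\in\mathcal W$,

$$\Big(\frac1h\sum_{i\in\mathcal H}|F_i(w)-F(w)|^q\Big)^{1/q}\le V,$$

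where the left side is a maximum if $q=\infty$.

**Assumption 4.2 (Agreement on good models).** Honest losses are nonnegative on $\mathcal W$. For all $i,j\in\mathcal H$ and $w\in\mathcal W$, $F_j(w)\le r$ implies $F_i(w)\le\Gamma$.

Assumption 4.2 places no restriction on models that are poor for all honest clients. All proofs are in Appendix A.

**Theorem 4.3 (Optimal error).** *Under Assumption 4.2, Algorithm 1 with $\gamma=\epsilon/5$ returns $\hat w$ such that*

$$F(\hat w)\le F(u)+\frac b{n-b}\,\Gamma+\epsilon$$

*for every $u\in\mathcal W$ with $\max_{j\in\mathcal H}F_j(u)\le r-\epsilon$. It uses $O(d\Lambda)$ global epochs. In each epoch a client uploads $O(d\Lambda+n)$ bits and makes $O(nd^2\Lambda)$ loss evaluations. No protocol can guarantee, with probability above $1/2$, the same bound with $\frac b{n-b}\Gamma+\epsilon$ replaced by a number below $\frac b{2(n-b)}\Gamma$.*

**Corollary 4.4.** *Under Assumption 4.1 with $q=\infty$, error $\frac{6b}{n-b}V+4\epsilon$ is achievable for every $b<n/2$ at the same cost.*

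Three variants follow directly.

- **Polynomial time.** If $\mathcal W$ is a ball, the ellipsoid method implements Minimize with $O(d^2\Lambda)$ steps, and Algorithm 1 needs polynomially many arithmetic operations.
- **Shared subspaces.** Restrict $\mathcal W$ to an affine subspace spanned by $\nu$ directions from a shared seed. Assumption 4.1 is inherited with the same $V$. Corollary 4.4 then holds relative to the best model in that subspace, with $d$ replaced by $\nu$ in the communication cost.
- **Committees.** For $b\le n/4$, send each report to $c$ random clients and require a strict majority of approvals. By Hoeffding's inequality, all committees have honest majorities except with probability $nTe^{-c/8}$. The proof is unchanged, and a client audits only $c$ reports per epoch on average.

**Theorem 4.5 (Moment bounds).** *Let $b\le n/4$ and let Assumption 4.1 hold. For an integer $1\le s\le b$, put $\rho=V(n/s)^{1/q}$. Algorithm 2 with $\gamma=\epsilon/11$ and $\bar\rho=\rho+\gamma$ has error at most*

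$$35\,\frac bn\,V\Big(\frac ns\Big)^{1/q}+\epsilon$$

*and budget $O\big(n^3d^3\Lambda^3(n/b)^{5s}\big)$.*

Theorem 4.5 bounds communication only. Step 4 of Algorithm 2 may use exhaustive search.

**Theorem 4.6 (Lower bound).** *There is a universal $c>0$ with the following property. Let $b\le n/4$, $q\in[2,\infty]$, $d\ge n^3$, $GD\ge n^3V$ and $C\ge n^2$, and put*

$$s(C)=\min\Big\{b,\frac{\ln C}{\ln(n/b)}\Big\}.$$

*There is a domain $\mathcal W$ on which every randomized protocol with budget $C$ has error at least*

$$c\,\frac bn\,V\Big(\frac n{s(C)}\Big)^{1/q}$$

*with probability more than $1/3$, on some instance satisfying Assumption 4.1. This holds even if the Byzantine clients follow the protocol with convex losses of their own.*

**Corollary 4.7 (Error versus communication).** *In the setting of Theorem 4.6, let $C\ge(nd\log(GD/V))^{c'}$ for a sufficiently large universal constant $c'$. The smallest worst-case error achievable with probability $2/3$ and budget $C$ is $\Theta\big(\frac bnV(n/s(C))^{1/q}\big)$.*

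For example, let $b=n/4$, with $d$ and $GD/V$ polynomial in $n$. Unlimited communication gives error $\Theta(V)$ for every $q$. Polynomial communication matches this up to a constant exactly when $q=\Omega(\log n)$. For $q=2$, matching it takes $2^{\Theta(n)}$ bits.

This separates losses from gradients. A mean-square bound on gradient differences can be exploited efficiently, whereas a mean-square bound on loss differences cannot.

## 5 Conclusion

Gradient similarity is not needed for Byzantine-resilient convex learning. Similar loss values suffice for the optimal error, provided that clients test each other's reports away from the current model. When similarity holds only on average over clients, Corollary 4.7 gives the price in communication up to constant factors in the error.

Our results are theoretical and have limits. They require convexity, exact evaluation of local losses and known heterogeneity parameters. The lower bound uses dimension $d\ge n^3$ and a specially constructed polytope. The trade-off for $d\ll n$ and the non-convex case remain open.

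## Impact Statement

Audits show each client's report to other clients. A deployment with privacy requirements would need additional protection for these messages.

## A Proofs

### A.1 Proofs for Section 2

*Proof of Lemma 2.2.* Let $a=\gamma/(8G\sqrt d)$ and draw $y$ uniformly from $w+[-a,a]^d$. Almost surely $f$ is differentiable at $y$ and at each $y+\mu e_k$, for a fixed step $\mu>0$. Put $g_k=(f(y+\mu e_k)-f(y))/\mu$. By convexity,

$$0\le g_k-\partial_kf(y)\le\partial_kf(y+\mu e_k)-\partial_kf(y).$$

Integrating the right side over $y_k$ leaves two intervals of length $\mu$, so its expectation is at most $G\mu/a$. Hence $\mathbb E\|g-\nabla f(y)\|\le dG\mu/a$. By Markov's inequality, for small $\mu$ we have $\|g-\nabla f(y)\|\le\gamma/(16D)$ with any desired probability below one.

The tangent $\ell^0(u)=f(y)+\langle\nabla f(y),u-y\rangle$ satisfies $\ell^0\le f$ and $\ell^0(w)\ge f(w)-2G\|w-y\|\ge f(w)-\gamma/4$. Replacing $\nabla f(y)$ by $g$ changes it by at most $\gamma/8$ on $\mathcal W$. Now round the value at $w$ to accuracy $\gamma/16$ and the gradient to accuracy $\gamma/(16D)$. This changes it by at most another $\gamma/8$ and gives the stated encoding length. Subtracting $\gamma/4$ yields a $\gamma$-report. ∎

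*Proof of Lemma 2.3.* It suffices to find, for each $u\in\mathcal W$, an index $t$ with

$$L_t(w_t)\le L_t(u)+\gamma. \tag{1}$$

Indeed, then $f(\hat w)\le\min_{t'}L_{t'}(w_{t'})+\alpha_1\le f(u)+\alpha_1+\alpha_2+\gamma$.

For the first bound on $T$, work in the affine hull of $\mathcal W$. Start with $\mathcal W_1=\mathcal W$. Let $w_t$ be the centroid of $\mathcal W_t$, and let $\mathcal W_{t+1}=\{v\in\mathcal W_t:L_t(v)\le L_t(w_t)\}$. If some $L_t$ is constant on $\mathcal W$, then (1) holds. Otherwise each step multiplies the volume by at most $1-1/e$, since a halfspace whose boundary passes through the centroid of a convex body contains at least a $1/e$ fraction of it (Grünbaum, 1960).

Let $\lambda=\gamma/(4GD)$. After $O(d\log(1/\lambda))$ steps, the remaining set has smaller volume than $u+\lambda(\mathcal W-u)$. Some point $v$ of the latter set was therefore removed at some step $t$, and $L_t(w_t)<L_t(v)\le L_t(u)+\gamma$.

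For the second bound, projected gradient descent guarantees $\sum_t(L_t(w_t)-L_t(u))\le4GD\sqrt T$ (Zinkevich, 2003). This gives (1). ∎

*Proof of Proposition 2.4.* In the first $n$ coordinates let $a_i=e_i-\mathbf 1/n$. Then $\|a_i\|<1$, $\sum_ia_i=0$, and $\langle a_i,a_j\rangle=-1/n$ for $i\ne j$. Let client $i$ report value $0$ and gradient $a_i$, and let $g$ be the output of the rule. Some $j$ has $\langle g,a_j\rangle\ge0$.

Declare this $j$ Byzantine, and put

$$\Phi(w)=\max_{i\ne j}\langle a_i,w\rangle,\qquad F_i(w)=\max\{\langle a_i,w\rangle,\Phi(w)-V\}\quad(i\ne j).$$

Near the origin $F_i=\langle a_i,\cdot\rangle$, so the honest reports are truthful. All honest losses lie between $\Phi-V$ and $\Phi$, so $|F_i-F|\le V$. Finally $F(0)=0$ and $F(a_j)\le\Phi(a_j)=-1/n$. ∎

### A.2 Proof of Theorem 4.3 and Corollary 4.4

We first record the standard indistinguishability argument, as used for instance by Karimireddy et al. (2022).

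**Lemma A.1.** *Let $\mathcal W=[-1,1]$. Let $b$ clients hold $M(1+w)$, another $b$ hold $M(1-w)$, and the rest hold $0$. For every protocol, declaring one of the first two sets Byzantine gives error at least $Mb/h$ with probability at least $1/2$.*

*Proof.* If all clients follow the protocol, the output $\hat w$ has the same distribution in both cases. The errors are $\frac bhM(1+\hat w)$ and $\frac bhM(1-\hat w)$. One of the events $\hat w\ge0$ and $\hat w\le0$ has probability at least $1/2$. ∎

*Proof of Theorem 4.3.* Fix an epoch $t$ and a comparator $u$ as in the statement.

*Every honest client is accepted.* Suppose that an honest $j$ rejects the report of an honest $i$. Then $j$ has found $y\in\mathcal W$ with $F_j(y)<r$ and $F_i(y)\ge\ell_i(y)>\Gamma$, contradicting Assumption 4.2. So $i$ has at least $h>b$ approvals. Also $\ell_i(w_t)\ge F_i(w_t)-\gamma\ge-\gamma$. Thus $\mathcal H\subseteq A$.

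*Every accepted report is small at $u$.* Each $i\in A$ is approved by some honest $j$. The function $\phi_{ij}$ is convex and $2G$-Lipschitz, so the local search finds its minimum to within $2\gamma$. Approval therefore implies $\phi_{ij}(u)\ge-2\gamma$. Since $F_j(u)-r\le-5\gamma$, it follows that $\ell_i(u)\le\Gamma+2\gamma$.

The set $A$ contains at most $b<h$ Byzantine clients. Hence $L_t$ has slope at most $4G$, and

$$L_t(w_t)\ge F(w_t)-2\gamma,\qquad L_t(u)\le F(u)+\frac bh\Gamma+2\gamma .$$

Lemma 2.3 gives the claimed bound. Each of the $n$ local searches of a client uses $O(d\Lambda)$ reports, at $d+1$ evaluations each, which gives the cost.

For optimality, apply Lemma A.1 with $M=\Gamma/2$. The losses lie in $[0,\Gamma]$, so Assumption 4.2 holds with $r=\Gamma+\epsilon$ and every model is an admissible comparator. ∎

*Proof of Corollary 4.4.* Each honest client locally computes $m_j\in[\min_{\mathcal W}F_j-\epsilon,\ \min_{\mathcal W}F_j]$ and uses the nonnegative loss $F_j-m_j$. This changes no errors, and $F^\star-V-\epsilon\le m_j\le F^\star+V$.

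Take $r=2V+2\epsilon$. At a minimizer of $F$, every shifted loss is at most $r-\epsilon$. If $F_j(w)-m_j\le r$, then

$$F_i(w)-m_i\le r+m_j+2V-m_i\le6V+3\epsilon .$$

Apply Theorem 4.3 with $\Gamma=6V+3\epsilon$. ∎

### A.3 Proof of Theorem 4.5

By Hölder's inequality, for every $S\subseteq\mathcal H$ and $w\in\mathcal W$,

$$\Big|\sum_{i\in S}(F_i(w)-F(w))\Big|\le|S|^{1-1/q}n^{1/q}V\le\max\{|S|,s\}\,\rho. \tag{2}$$

This is a form of resilience in the sense of Steinhardt et al. (2018), and it is the only consequence of Assumption 4.1 that we use.

**Step 1: the groups.** There are at most $2b/s$ blocks and $h\ge3b$ honest clients. Some block therefore contains an honest group $U^\star$ of size $s$.

A set with $b_k$ members in block $k$ splits into $\sum_k\lceil b_k/s\rceil$ groups. So any set of at most $b$ clients splits into at most $3b/s$ groups.

Each block has at most $2ns/b$ members, and so contains at most $(2en/b)^s\le(n/b)^{5s/2}$ groups. There are thus at most $n^2(n/b)^{5s}$ pairs $(S,U)$. For each pair and each of the $O(d\Lambda)$ epochs, every client sends $O(d\Lambda)$ reports of $O(d\Lambda)$ bits. This gives the budget.

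**Step 2: the median.** At least $n/2-b\ge s$ honest clients report a value at least $m(y)$, and at least as many report a value at most $m(y)$. Applying (2) to $s$ clients on each side gives

$$|m(y)-F(y)|\le\bar\rho. \tag{3}$$

**Step 3: honest groups are not flagged.** Let $S\subseteq\mathcal H$ be a group. By Definition 2.1, (2) and (3),

$$\sum_{i\in S}(\ell_i(y)-m(y))\le s\rho+s\bar\rho\quad\text{for all queried }y,\qquad\sum_{i\in S}(\ell_i(w_t)-m(w_t))\ge-s\gamma-s\rho-s\bar\rho .$$

Thus $\mathcal H$ contains no flagged group. It follows that $|A|\ge h$ and $|\mathcal H\setminus A|\le b$.

**Step 4: unflagged groups do little harm.** Let $S$ be unflagged, let $y=y_{S,U^\star}$, and let $u\in\mathcal W$. Since $U^\star$ is honest, $y$ minimizes $F_{U^\star}-\ell_S$ to within $2\gamma$. By (2) and (3),

$$\ell_S(u)-F(u)\le\ell_S(u)-F_{U^\star}(u)+\rho\le\ell_S(y)-F_{U^\star}(y)+2\gamma+\rho\le\ell_S(y)-m(y)+3\bar\rho .$$

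Multiply by $|S|\le s$ and use the second flagging test. Together with the first test and (3), this gives

$$\sum_{i\in S}(\ell_i(u)-F(u))\le5s\bar\rho,\qquad\sum_{i\in S}(\ell_i(w_t)-F(w_t))\ge-3s\bar\rho. \tag{4}$$

**Step 5: summation.** Split $A\setminus\mathcal H$ into at most $3b/s$ groups. All of them are unflagged, so (4) applies to each.

The deviations $F_i-F$ sum to zero over $\mathcal H$. Applying (2) to $\mathcal H\setminus A$ shows that their sum over $A\cap\mathcal H$ is at most $b\rho$ in absolute value. Therefore

$$L_t(u)\le F(u)+16\frac bh\bar\rho,\qquad L_t(w_t)\ge F(w_t)-10\frac bh\bar\rho-\gamma .$$

By Lemma 2.3 and $h\ge3n/4$, the error is at most $26\frac bh\bar\rho+2\gamma\le35\frac bn\rho+11\gamma$. ∎

### A.4 Proof of Theorem 4.6

*Sketch of proof.* We associate a candidate model with each of many possible Byzantine sets. Each client privately favors some candidates, and exactly one candidate is favored by all. The losses are built so that honest clients remain close on all mixtures of candidates, while a good model nearly identifies the common candidate. Identifying it solves set disjointness. Embedding disjointness in a convex problem is a known approach; see Braverman et al. (2021). The constraint on heterogeneity is the new difficulty.

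We use the following result on the promise problem introduced by Alon et al. (1999).

**Fact A.2 (Gronemeier, 2009).** *There is a universal $c_0\in(0,1]$ with the following property. Suppose that $n$ players hold sets $X_1,\dots,X_n\subseteq[N]$. The sets are promised to be either pairwise disjoint, or pairwise disjoint apart from one element common to all. Every randomized blackboard protocol that distinguishes the two cases with error probability at most $1/3$ communicates at least $c_0N/n$ bits.*

Write $\delta=b/n$ and $k=n/b\ge4$. For a set $B\subseteq[n]$, let $\mathbf 1_B$ be its indicator vector.

**Lemma A.3.** *Let $N\ge n+1$ and $\sigma=\ln N/\ln k$. There are $b$-element sets $B_1,\dots,B_N\subseteq[n]$ such that*

$$\Big\|\sum_\beta\omega_\beta(\mathbf 1_{B_\beta}-\delta\mathbf 1)\Big\|^2\le6\sigma$$

*whenever $0\le\omega_\beta\le1/n$ for all $\beta$ and $\sum_\beta\omega_\beta\le1$.*

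*Proof.* Let $\mathrm{kl}$ denote binary relative entropy. We first verify the standard refinement of Pinsker's inequality

$$\mathrm{kl}(y,\delta)\ge\tfrac12(y-\delta)^2\ln k\qquad(0\le y\le1). \tag{5}$$

With $\varphi(z)=z\ln z-z+1\ge0$, we have $\mathrm{kl}(y,\delta)\ge\delta\varphi(ky)$. The ratio

$$\frac{\varphi(z)}{(z-1)^2}=\int_0^1\frac{1-t}{1+t(z-1)}\,dt$$

decreases in $z$, and $\varphi(k)\ge\frac12(k-1)\ln k$. Hence $\varphi(z)\ge(z-1)^2\ln k/(2k)$ on $[0,k]$, which proves (5).

Choose the sets independently and uniformly. Since $b$ is a mode of the binomial distribution with parameters $n$ and $\delta$,

$$\binom nb^{-1}\le(n+1)\,\delta^b(1-\delta)^{n-b}.$$

Fix $J\subseteq[N]$ with $1\le|J|=j\le n$. The joint law of $(\mathbf 1_{B_\beta})_{\beta\in J}$ is then at most $(n+1)^j\le N^n$ times the law of independent Bernoulli($\delta$) entries.

Let $y=\frac1j\sum_{\beta\in J}\mathbf 1_{B_\beta}$. Under the Bernoulli law, $y$ takes at most $(j+1)^n\le N^n$ values, each with probability at most $\exp(-j\sum_i\mathrm{kl}(y_i,\delta))$. Consequently,

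$$\Pr\Big[j\sum_i\mathrm{kl}(y_i,\delta)>3n\ln N\Big]\le N^{-n}.$$

There are fewer than $N^n$ sets $J$, so some choice of $B_1,\dots,B_N$ avoids all these events. For this choice, (5) gives

$$\Big\|\frac1n\sum_{\beta\in J}(\mathbf 1_{B_\beta}-\delta\mathbf 1)\Big\|^2\le\frac{j^2}{n^2}\cdot\frac{6n\ln N}{j\ln k}\le6\sigma .$$

The admissible vectors $\omega$ form the convex hull of the vectors $\mathbf 1_J/n$ with $|J|\le n$. Convexity finishes the proof. ∎

*Proof of Theorem 4.6.* Set $N=\lceil3C^2/c_0\rceil$ and $\sigma=\ln N/\ln k$. Then $N\ge n+1$ and $1\le\sigma\le c_1\ln C/\ln k$ for a universal $c_1\ge1$.

**Large budgets.** Suppose that $\sigma\ge b/24$, so that $s(C)\ge b/(24c_1)$. Use Lemma A.1 on a coordinate segment of $\mathbb R^d$, with $M=\frac V4(h/b)^{1/q}$. Only $b$ honest losses are nonzero, and they lie in $[0,2M]$. Subtracting the mean at most doubles an $\ell_q$ norm, so Assumption 4.1 holds. The error is at least $\frac14V(b/h)^{1-1/q}$ with probability at least $1/2$. This proves the claim in this case.

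From now on let $\sigma<b/24$. In particular $\sigma\le c_1s(C)$.

**The domain.** Take the sets $B_\beta$ of Lemma A.3, and let $\tau=1/(3n)$. There are unit vectors $v_1,\dots,v_N\in\mathbb R^{d-n}$ with $|\langle v_\beta,v_{\beta'}\rangle|\le\tau$ for $\beta\ne\beta'$. Indeed, normalized random sign vectors fail with probability less than $N^2e^{-(d-n)\tau^2/2}$. This is at most one, because

$$2\ln N<\frac{b\ln k}{12}\le\frac n{12e}\le\frac{(d-n)\tau^2}2 .$$

Let $\mathcal W$ be the convex hull of the points $p_\beta=(\mathbf 1_{B_\beta},v_\beta)$. Its diameter is at most $n$. For $w=(x,v)\in\mathbb R^n\times\mathbb R^{d-n}$, define the convex functions

$$\psi_\beta(w)=\max\{\langle v,v_\beta\rangle-2\tau,\ 0\}.$$

Write a point of $\mathcal W$ as a convex combination $w=\sum_\beta\theta_\beta p_\beta$. Then $|\langle v,v_\beta\rangle-\theta_\beta|\le\tau$, and so

$$\omega_\beta:=\theta_\beta-\psi_\beta(w)\in[0,1/n]. \tag{6}$$

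Moreover, $\psi_\beta(w)>0$ requires $\theta_\beta>\tau$, which holds for fewer than $3n$ indices.

**The losses.** Given $X_i\subseteq[N]$, client $i$ uses the loss

$$F_i(w)=x_i+\sum_{\beta\notin X_i,\ i\notin B_\beta}\psi_\beta(w)\qquad(w\in\mathcal W).$$

Keeping only the $3n$ largest terms of the sum changes nothing on $\mathcal W$, and extends $F_i$ to a convex $4n$-Lipschitz function on $\mathbb R^d$. On $\mathcal W$ it takes values in $[0,1]$.

Suppose that the sets $X_i$ share the element $\alpha$ and are otherwise pairwise disjoint. Declare $B_\alpha$ to be the Byzantine set.

**Heterogeneity.** For honest $i$ we have $i\notin B_\alpha$ and $\alpha\in X_i$, so the index $\alpha$ contributes nothing to $F_i$. Substitute $x_i=\sum_{\beta:\,i\in B_\beta}(\psi_\beta+\omega_\beta)$ to obtain

$$F_i(w)=\sum_{\beta\ne\alpha}(\psi_\beta+\delta\omega_\beta)+a_i-e_i,$$

where

$$a=\sum_{\beta\ne\alpha}\omega_\beta(\mathbf 1_{B_\beta}-\delta\mathbf 1),\qquad e_i=\sum_{\beta\in X_i\setminus\{\alpha\},\ i\notin B_\beta}\psi_\beta .$$

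The first term does not depend on $i$. By (6) and Lemma A.3, $\|a\|^2\le6\sigma$. Also $\|a\|_\infty\le1$, so $\|a\|_q\le(6\sigma)^{1/q}$. The sets $X_i\setminus\{\alpha\}$ are disjoint, so $\|e\|_q\le\|e\|_1\le\sum_\beta\theta_\beta=1$.

After subtracting the honest mean, Assumption 4.1 holds with constant at most

$$2h^{-1/q}\big((6\sigma)^{1/q}+1\big)\le8(\sigma/n)^{1/q}=:V_0 .$$

**A good model gives a short list.** The losses are nonnegative, and all honest losses vanish at $p_\alpha$. Thus $F^\star=0$. Every $(x,v)\in\mathcal W$ has $\sum_ix_i=b$ and $\|x\|\le\sqrt b$, and satisfies

$$F(x,v)\ge\frac{b-\langle x,\mathbf 1_{B_\alpha}\rangle}h .$$

If its error is at most $b/(4n)$, then $\alpha$ belongs to

$$\mathcal L(x)=\{\beta:\langle x,\mathbf 1_{B_\beta}\rangle\ge3b/4\}.$$

This list always has fewer than $n$ elements. Otherwise, averaging over $n$ of them and applying Lemma A.3 would give

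$$\tfrac34b\le\delta b+\sqrt{6\sigma b}<\tfrac14b+\tfrac12b .$$

**The reduction.** Suppose that a protocol with budget $C$ has error at most $b/(4n)$ with probability at least $2/3$ on all these instances. Given a disjointness instance, the players form their losses $F_i$ and simulate the protocol on the blackboard. They can simulate the federator because it has no data. For each element of the list obtained from the output, every player then announces whether it holds that element. They answer "intersecting" if some element is held by all.

On disjoint inputs they never err. On intersecting inputs the simulation is a valid execution with Byzantine set $B_\alpha$, so they succeed with probability at least $2/3$. They use at most $C+n^2<c_0N/n$ bits, contradicting Fact A.2.

Some instance therefore has error above $b/(4n)$ with probability more than $1/3$. Multiply all losses by $V/V_0$. Since $V_0\ge8/\sqrt n$, the product of the Lipschitz constant and the diameter is then at most $n^3V$. Rescaling the domain fits the instance to the given $G$ and $D$. The error exceeds

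$$\frac1{32}\cdot\frac bn\,V\Big(\frac n\sigma\Big)^{1/q}\ge\frac1{32\sqrt{c_1}}\cdot\frac bn\,V\Big(\frac n{s(C)}\Big)^{1/q}. \qquad∎$$

### A.5 Proof of Corollary 4.7

The lower bound is Theorem 4.6. For the upper bound, apply Theorem 4.5 with

$$\epsilon=V/n,\qquad s=\min\Big\{b,\Big\lfloor\frac{\ln C}{10\ln(n/b)}\Big\rfloor\Big\}.$$

For sufficiently large $c'$, we have $s\ge1$ and $s\ge s(C)/20$, and the polynomial factor in the budget is at most $\sqrt C$. Since also $(n/b)^{5s}\le\sqrt C$, the protocol has budget at most $C$. Its error is $O\big(\frac bnV(n/s(C))^{1/q}\big)$. ∎
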